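# A SHORT PROOF OF THE CARDINALITY BOUND FOR THE QUADRATIC SEMI-ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** - Gallo, Moretti Tomasin and Sorato showed that the minimum cost of assigning $n$ elements to $m<n$ subsets, with pairwise interaction costs, is bounded from below by the value of a problem whose only variables are the cardinalities of the subsets. We prove their theorem by a single double count. The only tool is that any $c$ terms of a list add up to at least its $c$ smallest terms. For positive interaction costs, we also show briefly how the resulting bounds are evaluated.

Key Words: *Quadratic semi-assignment problem - Lower bounds - Double counting*.

## 1. Introduction

Let the elements $1,\dots,n$ be distributed among $m<n$ subsets, some of which may remain empty. Placing $i$ in subset $k$ costs $b_{ik}$, and placing $i$ and $j$ together costs $a_{ij}=a_{ji}$. The Quadratic Semi-Assignment problem asks for the cheapest distribution:

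$$
\text{(QSA)}\qquad \text{Min}\ \Big\{\sum_k\sum_{i<j}a_{ij}x_{ik}x_{jk}+\sum_k\sum_i b_{ik}x_{ik}\ :\ x\in X\Big\},
$$

where $X$ is the set of 0-1 matrices with $\sum_k x_{ik}=1$ for every $i$. We write $v(P)$ for the optimal value of a problem $P$.

QSA is NP-hard, and enumerative methods for it depend on lower bounds. Malucelli and Pretolani [5] obtain bounds from polynomially solvable cases, and Billionnet and Elloumi [1] from reductions of the objective function. Our subject is the earlier bound of Gallo, Moretti Tomasin and Sorato [3, Theorem 3.1].

The proof in [3], the only previous one known to us, has three steps. It selects an optimal solution of an intermediate problem with non-increasing cardinalities, whose existence is stated as a separate proposition. It then compares the sorted minimum interaction costs of the subsets with the sorted row minima of $(a_{ij})$. Finally it applies the rearrangement inequality.

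Here one estimate replaces all three steps. We group the elements by their position from the end of their subset, and bound the linear and quadratic costs of each group together. The relaxed problems come from [3], as does the observation that different subsets draw on different rows of $(a_{ij})$. Charging by position from the end is a standard device in flow-time scheduling [2], and the final summation is the familiar count of a Ferrers diagram by columns and by rows.

The proof is in Section 2. Sections 3 and 4, which it does not use, treat the evaluation of the bounds.

## 2. The relaxed problem

Let $\beta_k=\min_i b_{ik}$, and number the subsets so that $\beta_1\le\dots\le\beta_m$. Number the elements in any way, and let

$$\alpha_i=\min\{a_{ij}:j>i\},\qquad i=1,\dots,n-1.$$

The freedom in the numbering covers the choice of the permutation $\pi$ in [3]. Denote by $\alpha_{(1)}\le\dots\le\alpha_{(n-1)}$ these numbers in sorted order. For convenience put $\alpha_n=\alpha_{(n-1)}$. Since $m<n$, the $m$ smallest terms of $\alpha_1,\dots,\alpha_n$ are still $\alpha_{(1)},\dots,\alpha_{(m)}$.

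The two problems introduced in [3] are

$$
(R_1)\qquad \text{Min}\ \Big\{\sum_k\sum_{i<j}a_{ij}x_{ik}x_{jk}+\sum_k\beta_k\sum_i x_{ik}\ :\ x\in X\Big\},
$$

$$
(R_2)\qquad \text{Min}\ \Big\{\sum_k\sum_{i<j}\alpha_{(k)}x_{ik}x_{jk}+\sum_k\beta_k\sum_i x_{ik}\ :\ x\in X\Big\}.
$$

When subset $k$ has $y_k$ elements, for $k=1,\dots,m$, the objective function of $R_2$ equals

$$
Q(y)=\sum_k\Big(\beta_ky_k+\tfrac12\alpha_{(k)}y_k(y_k-1)\Big)=\sum_k\ \sum_{t=0}^{y_k-1}\big(\beta_k+t\alpha_{(k)}\big).\tag{1}
$$

Thus $R_2$ has the same value as

$$
\text{(QR)}\qquad \text{Min}\ \Big\{Q(y)\ :\ \sum_k y_k=n,\ \ y_k\ge0\text{ integer}\Big\}.
$$

**Theorem 2.1** - For $m<n$ and any real costs, $v(R_2)\le v(R_1)\le v(QSA)$.

**Proof.** The second inequality holds because $\beta_k\le b_{ik}$. For the first, take any $x\in X$, and let $y_1\ge\dots\ge y_m$ be the cardinalities of its subsets, listed in non-increasing order. Let $k(i)$ be the subset containing $i$, and let $t(i)$ be the number of elements $j>i$ in that subset. Charge each interaction to the smaller of its two elements. This shows that the cost of $x$ in $R_1$ is at least

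$$\sum_i\big(\beta_{k(i)}+t(i)\,\alpha_i\big).\tag{2}$$

Fix an integer $t\ge0$. A subset contains exactly one $i$ with $t(i)=t$ if it has more than $t$ elements, and none otherwise. So if $c$ subsets have more than $t$ elements, the terms of (2) with $t(i)=t$ involve $c$ distinct indices $k(i)$ and $c$ distinct indices $i$. Any $c$ terms of a list add up to at least its $c$ smallest terms. Applying this to the $\beta$'s and to the $\alpha$'s gives

$$
\sum_{i:\,t(i)=t}\big(\beta_{k(i)}+t\alpha_i\big)\ \ge\ \sum_{k=1}^{c}\big(\beta_k+t\alpha_{(k)}\big)\ =\ \sum_{k:\,y_k>t}\big(\beta_k+t\alpha_{(k)}\big).
$$

Now sum over $t$. The left-hand side becomes (2). By (1), the right-hand side becomes $Q(y)$, which is at least $v(QR)=v(R_2)$. ◊

To picture the argument, write each subset as a row, with its elements in decreasing order and the longest row on top. The subsets $\{2,5\}$, $\{1,3,6,7\}$, $\{4\}$ give

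| | $t=0$ | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|---|
| $y_1=4$ | 7 | 6 | 3 | 1 |
| $y_2=2$ | 5 | 2 | | |
| $y_3=1$ | 4 | | | |

The proof estimates the cost by columns and adds up the estimates by rows.

No sign condition was needed. The theorem therefore also covers the variants in [3] in which $b_{ik}$ is replaced by $b_{ik}-\gamma_i$ and the constant $\sum_i\gamma_i$ is added back.

Two lower bounds for QSA follow: $LB_3=v(QR)$ and $LB_2=v(QR_c)$, where $QR_c$ drops integrality and uses the quadratic expression in (1). From now on we assume, as in [3], that all $a_{ij}>0$. We take the sorted $\alpha_{(k)}$ and $\beta_k$ as given, and count arithmetic operations, comparisons and roundings at unit cost.

## 3. Evaluation of LB₂

Let $QR'_c$ be $QR_c$ without the constraints $y_k\ge0$. At its optimum $y'$ the partial derivatives

$$g_k(y_k)=\beta_k+\alpha_{(k)}\big(y_k-\tfrac12\big)$$

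have a common value $\mu$. Hence $y'_k=\tfrac12+(\mu-\beta_k)/\alpha_{(k)}$, with $\mu$ determined by $\sum_k y'_k=n$. The next result is [3, Theorem 4.1].

**Theorem 3.1** - Let all $a_{ij}>0$, and let $y''$ be optimal for $QR_c$. If $y'_k\le0$, then $y''_k=0$.

**Proof.** Suppose $y'_k\le0<y''_k$. Both vectors sum to $n$, so $y''_h<y'_h$ for some $h$. The functions $g_k$ and $g_h$ are strictly increasing, whence $g_k(y''_k)>\mu>g_h(y''_h)$. Moving a small amount from $y''_k$ to $y''_h$ preserves feasibility and lowers the cost, a contradiction. ◊

As in [3], one computes $y'$, fixes its negative components at zero, and repeats on the remaining variables until no component is negative. There are at most $m$ rounds, so $LB_2$ is obtained in $O(m^2)$ time.

## 4. Evaluation of LB₃

In [3], $LB_3$ is computed by bisection on a Lagrange multiplier, with a stated running time of $O(m\log n)$. We reach this time bound by a different and standard route. It combines the selection of smallest marginal costs [4] with the rounding and adjustment used in apportionment (see [6]).

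**Theorem 4.1** - If all $a_{ij}>0$, then QR can be solved in $O(m\log m)$ time from the sorted coefficients.

**Proof.** Consider the array whose row $k$ is the increasing sequence $\beta_k+t\alpha_{(k)}$, $t=0,1,\dots$ By (1), every feasible $y$ has a cost equal to the sum of $n$ entries, namely the first $y_k$ of each row $k$. It is therefore enough to find $n$ smallest entries which form initial segments of the rows.

Put $z_k(\lambda)=\max\{0,\lambda-\beta_k\}/\alpha_{(k)}$. The function $\sum_k z_k(\lambda)$ is piecewise linear with breakpoints $\beta_1\le\dots\le\beta_m$. One scan of these, with running sums, finds in $O(m)$ time the $\lambda$ at which it equals $n$.

Row $k$ has exactly $y_k=\lceil z_k(\lambda)\rceil$ entries smaller than $\lambda$, and $n\le\sum_k y_k<n+m$. Starting from these entries, discard a largest one until $n$ remain. They are $n$ smallest entries of the array, and they form initial segments. There are fewer than $m$ deletions, and each costs $O(\log m)$ if the last entries of the non-empty segments are kept in a heap. ◊

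## 5. Conclusions

The bound of [3] follows from grouping the elements by the number of their successors in their own subset. The argument applies directly to every feasible solution: its cost is at least the value of $Q$ at its cardinalities, sorted in non-increasing order. The bounds themselves are unchanged, so the computational findings reported in [3] apply as they stand.
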